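# Noise-Independent Selection of the Potential Maximizer on Rings with Power-Law Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players on a large ring play a symmetric potential game and best respond to randomly disturbed payoffs. Interaction weights decay as the inverse square of distance, measured on a long length scale. We prove that if the potential has a unique maximizer, long run play concentrates near it under every sufficiently small disturbance whose differences have bounded densities and which can make any strategy optimal. The number of strategies is arbitrary, and neither reversibility nor supermodularity is needed. For disturbances of fixed size, play selects the maximizer of the perturbed potential, provided that it is unique and nondegenerate. Under global interaction, selection of the potential maximizer fails in a 3 × 3 game with i.i.d. normal disturbances.

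## 1. Introduction

One of the most widely used results of evolutionary game theory says that noisy best responses in a potential game lead to the global maximizer of potential (Blume (1993, 1997), Young (1998)). Its proof assumes logit choice, which corresponds to extreme value payoff disturbances. This assumption makes the process reversible, so that its stationary distribution can be written down. Since the law of the disturbances is rarely known, and since selection results can be sensitive to how mistakes are modeled (Bergin and Lipman (1996)), one would like to dispense with it.

Hofbauer and Sandholm (2001; see also 2002, 2007) did so for local maximizers. They represented general random disturbances by a deterministic perturbation of payoffs, and showed that a large population stays near the stable rest points of the perturbed best response dynamics. They left open whether the *global* maximizer is selected in $n\times n$ games under general disturbances.

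The robust selection results that we know concern narrower classes of games. Blume (2003) and Sandholm (2010) treat global interaction with two strategies. With more strategies, Dokumacı and Sandholm (2011) compute the probabilities of mistakes under probit choice, and Sandholm and Staudigl (2016) reduce selection to control problems which depend on the choice rule. Under local interaction, Ellison (1993) obtains selection in 2 × 2 coordination games by contagion. Lee, Szeidl, and Valentinyi (2003), the work closest to ours in its message, show that contagion makes selection in those games robust to state dependent mutations. Morris (2000) and Oyama and Takahashi (2015) study contagion under strategic complementarity. Hofbauer (1999) and Hwang, Katsoulakis, and Rey-Bellet (2013) study deterministic spatial equations, and the latter derive them as finite horizon approximations of models like ours.

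In this paper we give two answers to Hofbauer and Sandholm's question. In their model of global interaction the answer is negative, even with three strategies and i.i.d. normal disturbances. Our main result is that the answer is positive on a large ring with long range, inverse square interaction. There, in every symmetric potential game with a unique maximizer, all small disturbances satisfying two regularity conditions select that maximizer. The disturbances may be correlated or heavy tailed, and their tails may differ across strategies. The waiting time is bounded independently of the population size. Other powers of distance in $(1,2]$ also work, with a distant cutoff if the power is at most $3/2$.

The intuition is that the law of the disturbances determines how often a cluster of players at the maximizer appears, but not whether it spreads. In a long ring, only the second matters. The difficulty is to prove that the cluster spreads. General potential games admit no comparison principle, and the cluster might be stopped by a stationary spatial pattern built from several strategies.

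We exclude this possibility with a quantity, the *stress*, which is constant along any stationary pattern. For our interaction weights, average stress is comparable to the average shortfall in potential. We show that no stationary pattern has small positive stress. It follows that any window with a small positive shortfall contains players who gain by revising, and that the shortfall shrinks whatever happens outside the window.

Several tools are adapted from other settings. The stress is a spatial Hamiltonian of the kind studied by Bakker and Scheel (2018). Its use follows the scaling arguments of Derrick and Pohozaev, which Ros-Oton and Serra (2015) apply to nonlocal equations. Localized energies replace comparison principles in Gallay and Slijepčević (2001) and Risler (2008). The passage to the stochastic model is a block construction as in Durrett and Neuhauser (1994), completed by a path counting argument of Dirr et al. (2010).

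Section 2 presents the model and results. Section 3 analyzes stationary patterns, Section 4 proves that the maximizer spreads, and Section 5 treats the stochastic process. Section 6 concludes. The Appendix contains the remaining proofs.

## 2. Evolution with Local Interaction

### 2.1 Games and Disturbances

Let $A$ be a symmetric $n\times n$ payoff matrix, let $\Delta$ be the simplex with vertices $e_1,\dots,e_n$, and let $a(x)=\frac12x\cdot Ax$ be the potential. A *disturbance* is a random vector $b\in\mathbf R^n$. We call it *regular* if

(D1) each difference $b_j-b_k$, $j\ne k$, has a bounded density;

(D2) $P(b_j-b_k>t\text{ for all }k\ne j)>0$ for every $j$ and $t$.

For example, i.i.d. disturbances with a positive bounded density are regular. We call $b$ *$\gamma$-small* if $P(\max_j|b_j|>\gamma)\le\gamma$.

Given payoffs $\pi$, let $C_j(\pi)$ be the probability that $j$ maximizes $\pi_j+b_j$. By (D1), ties have probability zero and $C$ is Lipschitz. It is the gradient of the convex function
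$$W(\pi)=E\big[\max_j(\pi_j+b_j)-\max_jb_j\big].$$
As in Hofbauer and Sandholm (2001), let $V(x)=\sup_\pi(\pi\cdot x-W(\pi))$. Then $C(\pi)$ maximizes $\pi\cdot x-V(x)$ on $\Delta$, with value $W(\pi)$. The *perturbed potential* is $\Pi=a-V$.

### 2.2 The Ring

A *kernel* is a bounded, even probability density $K$ on $\mathbf R$ which is nonincreasing on $[0,\infty)$. Let
$$\omega_K(L)=\int K(y)\min\{|y|/L,1\}\,dy.$$
We call $K$ *local* if $L\,\omega_K(L)^2\to0$ as $L\to\infty$. Every kernel with bounded support is local. The power law
$$J_\alpha(y)=\tfrac{\alpha-1}{2}(1+|y|)^{-\alpha}$$
is local when $\alpha>3/2$.

There are $N$ players on a ring, with ring distance $d(i,j)$. Given a *range* $R$, the weights $w_{ij}$, $j\ne i$, are proportional to $K(d(i,j)/R)$ and sum to one. Player $i$ has strategy $\sigma_i\in\{e_1,\dots,e_n\}$ and faces the distribution $X_i=\sum_jw_{ij}\sigma_j$. Players revise at the times of independent rate 1 Poisson processes. A reviser draws a fresh disturbance, and so chooses strategy $k$ with probability $C_k(AX_i)$.

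We say that $(K,b)$ *selects $x^*$ within $\varepsilon$* if for every sufficiently large $R$ there are $t_0$ and $N_0$ such that
$$E\Big[\frac1N\sum_i|X_i(t)-x^*|\Big]\le\varepsilon\tag{1}$$
for all $N\ge N_0$, all $t\ge t_0$, and all initial states. The same bound then holds under the unique stationary distribution. Since $\sum_iX_i=\sum_i\sigma_i$, aggregate behavior is also near $x^*$.

### 2.3 The Selection Theorems

**Theorem 2.1:** *Suppose that $a$ has a unique maximizer $x^*$ on $\Delta$. Fix $\alpha\in(1,2]$ and $\varepsilon>0$. There is a $\gamma>0$ such that $(K,b)$ selects $x^*$ within $\varepsilon$ for every regular, $\gamma$-small disturbance $b$ and every local kernel $K$ with $\|K-J_\alpha\|_1\le\gamma$.*

In particular, the single kernel $J_2$ works for all such games. So does any sufficiently distant truncation of $J_\alpha$, with the cutoff depending on $A$, $\alpha$, and $\varepsilon$. The maximizer may be mixed. It is unique for almost every symmetric $A$, since the convex function $A\mapsto\max a$ is differentiable almost everywhere.

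The next result allows disturbances of any size.

**Theorem 2.2:** *Fix a regular disturbance $b$. Suppose that $\Pi$ has a unique maximizer $x^*\in\operatorname{int}(\Delta)$, and that $\Pi$ is $C^2$ near $x^*$ with negative definite Hessian along $\Delta$. Fix $\alpha\in(1,2]$ and $\varepsilon>0$. There is a $\gamma>0$ such that $(K,b)$ selects $x^*$ within $\varepsilon$ for every local kernel $K$ with $\|K-J_\alpha\|_1\le\gamma$.*

### 2.4 Discussion

Local interaction is essential to these results. In Section 5 of Hofbauer and Sandholm (2001), every reviser faces the aggregate state $x$. Let $\mu^N$ be the stationary distribution of that process.

**Proposition 2.3:** *Under global interaction, let*
$$A=\begin{pmatrix}4&2&-1000\\2&0&-3\\-1000&-3&3\end{pmatrix},$$
*and let the disturbances be i.i.d. normal with mean zero and variance $v$. The unique maximizer of $a$ is $e_1$. Nevertheless, for each neighborhood $O$ of $e_3$ and all sufficiently small $v>0$, $\lim_{N\to\infty}\mu^N(O)=1$.*

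The order of quantifiers in (1) also matters. The range is large given the disturbance, and the population is large given the range. The time $t_0$ does not depend on $N$, but it may grow very quickly with $R$.

## 3. Analysis of Stationary Profiles

### 3.1 Preliminaries

#### 3.1.1 The Reference Problem

Because $V$ may be unbounded, we truncate it. Let $B=1+\max|A_{jk}|$, and define the convex, Lipschitz function
$$\hat V(x)=\max_{|\pi|_\infty\le B}\big(\pi\cdot x-W(\pi)\big).$$
Let $\lambda\ge1$ be a Lipschitz constant for $C$.

**Lemma 3.1:** *(i) For $x\in\Delta$ and $h\in A\Delta$,*
$$\hat V(x)+W(h)-h\cdot x\ge\tfrac1{2\lambda}|x-C(h)|^2,$$
*and both sides vanish at $x=C(h)$.*

*(ii) If $b$ is $\gamma$-small, then $|\hat V|\le2(B+1)\gamma$ on $\Delta$.*

We prove the two theorems together. Put $U=0$ for Theorem 2.1 and $U=\hat V$ for Theorem 2.2, and write $J=J_\alpha$. Positive constants $c,c',\dots$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $A$, $\alpha$, and $U$. Those in $O_b(\cdot)$ may also depend on $b$.

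On $Z=\Delta-x^*$, define
$$\varphi(z)=U(x^*+z)-U(x^*)-z\cdot Ax^*,\qquad q(z)=\tfrac12z\cdot Az.$$
Thus $\varphi-q$ is the shortfall of $a-U$ from its value at $x^*$.

**Lemma 3.2:** *The function $\varphi$ is convex and nonnegative. There are constants $\theta\in(0,1)$ and $\kappa,\rho>0$, and a continuous convex function $\psi$ on $Z$ with $\varphi\lesssim\psi$, such that*

*(i) $q(z)\le\theta\varphi(z)-\kappa|z|^2$ for all $z\in Z$;*

*(ii) $2q(z)\le\theta\psi(z)-\kappa|z|^2$ if $z\in Z$ and $|z|\le\rho$;*

*(iii) $\eta\cdot z\ge\psi(z)$ if $|\eta|\le\rho$ and $z$ maximizes $\eta\cdot z-\varphi(z)$ on $Z$.*

#### 3.1.2 Local Energies

The restriction $\alpha\le2$ ensures that
$$\tilde J(y)\equiv2J(y)+yJ'(y)=\tfrac{\alpha-1}2\Big[(2-\alpha)(1+|y|)^{-\alpha}+\alpha(1+|y|)^{-\alpha-1}\Big]$$
is, like $J$, a kernel which is convex on $(0,\infty)$. Note that $\tilde J\le2J$. Write $\omega=\omega_J(L)$, so that $L^{1-\alpha}\lesssim\omega$ for $L\ge1$, and $\omega\to0$ as $L\to\infty$.

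Let $G$ be $J$ or $\tilde J$. Then $G(y)=\int_0^\infty(r-|y|)_+G''(r)\,dr$. Give the intervals $I=[s,s+r]$ the measure $d\nu_G=G''(r)\,dr\,ds$. For bounded, compactly supported $f_1$ and $f_2$, Fubini's theorem gives
$$\int f_1\cdot(G*f_2)=\int\Big(\int_If_1\Big)\cdot\Big(\int_If_2\Big)d\nu_G.\tag{2}$$
Let $\|f\|_*^2=\int|\hat f(\xi)|^2(1+\xi^2)^{-1}d\xi$ be the squared $H^{-1}$ norm. For every $r_0\in[0,1]$,
$$\int_{|I|\ge r_0}\Big|\int_If\Big|^2d\nu_G\asymp\|f\|_*^2.\tag{3}$$
Indeed, by Plancherel's theorem, intervals of length $r$ contribute a constant multiple of $\int|\hat f|^2\xi^{-2}\sin^2(r\xi/2)\,d\xi$. The upper bound follows from $\int(1+r^2)G''<\infty$, and the lower bound from integrating over $r\in[1,2]$.

A *profile* is a measurable map $u:\mathbf R\to\Delta$, and we always write $z=u-x^*$. Fix a smooth $\chi_1:\mathbf R\to[0,1]$ which is positive exactly on $(-1,1)$ and has $\chi_1(0)=1$. The *window* of size $L\ge1$ centered at $y_0$ is $\chi(y)=\chi_1((y-y_0)/L)$. Define
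$$E^G_\chi=\int\chi^2\varphi(z)-\frac12\int\chi z\cdot A\,G*(\chi z),\qquad S_\chi=\int\chi^2\varphi(z)+\|\chi z\|_*^2.$$
The *energy* $E^J_\chi$ measures the shortfall of potential in the window, and $S_\chi$ measures distance from $x^*$. Let $\bar S_L$ be the supremum of $S_\chi$ over windows of size $L$. Clearly $\bar S_L\lesssim L$.

**Lemma 3.3:** *For $G\in\{J,\tilde J\}$, we have $E^G_\chi\lesssim S_\chi$ and $E^G_\chi\ge cS_\chi-O(\omega)\int\chi\varphi(z)$.*

*Proof:* By (2), the quadratic term subtracted in $E_\chi^G$ equals $\int q(\int_I\chi z)\,d\nu_G$, so (3) gives the upper bound. Write $\chi(I)=\int_I\chi$, and when this is positive let $z_I=\chi(I)^{-1}\int_I\chi z\in Z$. Lemma 3.2(i) at $z_I$ and Jensen's inequality give
$$q\Big(\int_I\chi z\Big)\le\theta\,\chi(I)\int_I\chi\varphi(z)-\kappa\Big|\int_I\chi z\Big|^2.$$
The $\nu_G$-integral of the right side is at most $\theta\int(G*\chi)\chi\varphi(z)-c\|\chi z\|_*^2$. Since $|G*\chi-\chi|\lesssim\omega$ and $\theta<1$, the lower bound follows. ■

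### 3.2 The Stress

For a profile $u$, let $\eta=A\,J*z$, and let $\varphi^*(\eta)=\max_{z'\in Z}(\eta\cdot z'-\varphi(z'))$. The gain from revising at a location is
$$g_0=\varphi(z)+\varphi^*(\eta)-\eta\cdot z\ge0.$$
We call $u$ *stationary* if $g_0=0$ almost everywhere. The *stress* of any profile is
$$H(y)=\iint_{s<y<t}|J'(t-s)|\,z(s)\cdot Az(t)\,ds\,dt-\varphi^*(\eta(y)).\tag{4}$$
Since $\int_0^\infty(1+r)|J'(r)|\,dr<\infty$, both $H$ and $\eta$ are bounded and Lipschitz, uniformly over profiles. For a constant stationary profile, $H$ equals the shortfall $\varphi-q$.

**Lemma 3.4:** *The stress of a stationary profile is constant.*

*Proof:* Because $A$ is symmetric, the double integral in (4) has derivative
$$z(y)\cdot A\Big[\int_{t>y}|J'(t-y)|z(t)\,dt-\int_{s<y}|J'(y-s)|z(s)\,ds\Big]=z(y)\cdot\eta'(y)$$
almost everywhere. If $g_0(y)=0$, the function $t\mapsto\varphi^*(\eta(t))-z(y)\cdot\eta(t)$ is minimized at $t=y$. Hence $\varphi^*(\eta)$ has the same derivative almost everywhere. ■

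The next lemma shows that average stress is itself an energy, with $\tilde J$ in place of $J$.

**Lemma 3.5:** *For every profile and every window of size $L$,*
$$\int\chi^2(H+g_0)=E^{\tilde J}_\chi+O\big(\omega\,(1+\bar S_L)\big).$$
*In particular, the error is $o(L)$, uniformly over profiles.*

### 3.3 The Gap Theorem

**Theorem 3.6:** *There is a $\delta_0>0$ such that every stationary profile with $H<\delta_0$ equals $x^*$ almost everywhere, and so has $H=0$.*

The proof has two steps. Since the stress is constant, small stress forces local averages of the profile to be near $x^*$ everywhere. The local properties of $x^*$ in Lemma 3.2 then rule out any remaining deviation.

*Proof: Step 1.* The support of a window is covered by boundedly many sets on which some window of the same size exceeds $\frac12$. Thus $\int\chi\varphi(z)\lesssim\bar S_L$. Lemmas 3.3–3.5 now give
$$cS_\chi\le H\int\chi^2+O\big(\omega\,(1+\bar S_L)\big).$$
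Take the supremum over windows and absorb the term $\omega\bar S_L$. For all large $L$ we obtain
$$\bar S_L\lesssim L\max\{H,0\}+\omega.\tag{5}$$

Let $|I|\le1$ and $\tau\in(0,1]$. Choose a window with $\chi\ge\frac12$ within distance 1 of $I$. Let $f$ equal 1 on $I$ and fall linearly to zero over a distance $\tau$ on each side. Then $\|f/\chi\|_{H^1}\lesssim\tau^{-1/2}$, so $|\int_Iz|\lesssim\tau+\tau^{-1/2}\|\chi z\|_*$. Taking $\tau=\min\{1,\bar S_L^{1/3}\}$ yields
$$\sup_{|I|\le1}\Big|\int_Iz\Big|\lesssim\bar S_L^{1/3}.\tag{6}$$
Since $\eta(y)=A\int_{I\ni y}(\int_Iz)\,d\nu_J$ and $\int r(1+r)J''<\infty$, the same bound holds for $\sup|\eta|$.

By Lemma 3.2, $2q\le c_*\psi$ on $Z$ for some $c_*$. Choose $r_0\in(0,1]$ so that $m_0=\int_0^{r_0}r^2J''$ satisfies $c_*m_0\le(1-\theta)/2$. In (5) and (6), take $L$ large and then $\delta_0$ small. Then $H<\delta_0$ implies
$$\sup|\eta|\le\rho,\qquad\Big|\frac1{|I|}\int_Iz\Big|\le\frac\rho2\quad\text{whenever }|I|\ge r_0.\tag{7}$$

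*Step 2.* Now let the window size $L$ tend to infinity. By Lemma 3.2(iii) and (2),
$$\int\chi^2\psi(z)\le\int\chi^2\eta\cdot z=\int2q\Big(\int_I\chi z\Big)d\nu_J+o(L).\tag{8}$$
For $|I|<r_0$, the last integrand is at most $c_*\chi(I)\int_I\chi\psi(z)$. These intervals therefore contribute at most $c_*m_0\int\chi^2\psi(z)+o(L)$. For $|I|\ge r_0$, Lemma 3.2(ii) bounds the integrand by
$$\theta\,\chi(I)\int_I\chi\psi(z)-\kappa\Big|\int_I\chi z\Big|^2+O\big(\chi(I)^2\big)1_{\{|z_I|>\rho\}}.$$

Suppose that $|I|=r\ge r_0$ and $|z_I|>\rho$. By (7), the weighted and unweighted means of $z$ on $I$ differ by more than $\rho/2$. Since $\chi$ oscillates by $O(\min\{r/L,1\})$ on $I$, this forces $\chi(I)\lesssim r\min\{r/L,1\}$. The indicator terms thus contribute at most a constant times
$$\Big(\int\chi\Big)\int_0^\infty r^2J''(r)\min\{r/L,1\}\,dr=o(L).$$
Substituting in (8) and using (2) and (3), we find
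$$\tfrac{1-\theta}2\int\chi^2\psi(z)+c\|\chi z\|_*^2\le o(L).$$
Hence $S_\chi=o(L)$, and Lemmas 3.3 and 3.5 give $H\le0$. Letting $L\to\infty$ in (5) and (6) shows that $z=0$ almost everywhere. ■

**Corollary 3.7:** *For each compact $\Gamma\subset(0,\delta_0)$ there are $\ell,c_\Gamma>0$ such that, for every profile, $H(y)\in\Gamma$ implies $\int_{y-\ell}^{y+\ell}g_0\ge c_\Gamma$.*

*Proof:* Otherwise, after translation, there are profiles $u_k$ whose stress at 0 lies in $\Gamma$ and for which $\int_{-k}^kg_0\to0$. A subsequence converges weak-$*$ to a profile $u$. Along it, $\eta_k\to\eta$ pointwise, and $z_k(s)\cdot Az_k(t)$ converges weak-$*$ on $\mathbf R^2$. So the stress of $u$ at 0 lies in $\Gamma$. By convexity of $\varphi$, the integral of $g_0$ over a bounded interval is lower semicontinuous under this convergence. Thus $u$ is stationary, contradicting Theorem 3.6. ■

## 4. The Spread of the Maximizer

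We now return to the actual kernel $K$ and disturbance $b$, which satisfy the hypotheses of Theorem 2.1 or 2.2 for some $\gamma\le1$. For a profile $u$, put $h=A\,K*u$ and
$$g=\hat V(u)+W(h)-h\cdot u,$$
$$\mathcal E_\chi(u)=\int\chi^2\big[\hat V(u)-U(x^*)-z\cdot Ax^*\big]-\frac12\int\chi z\cdot A\,K*(\chi z).$$
Lemma 3.1 shows that $W(h)=\max_{x\in\Delta}(h\cdot x-\hat V(x))$ and that $|\hat V-U|\lesssim\gamma$. Therefore
$$g\ge\tfrac1{2\lambda}|u-C(h)|^2,\qquad|g-g_0|\lesssim\gamma,\qquad|\mathcal E_\chi-E^J_\chi|\lesssim\gamma L.\tag{9}$$

**Lemma 4.1:** *For each sufficiently small $\delta>0$ there are $\gamma_\delta,L_\delta,c_\delta>0$, depending only on $\delta$, $A$, $\alpha$, and $U$, with the following property. If $\gamma\le\gamma_\delta$, $L\ge L_\delta$, and $\frac12\delta L\le\mathcal E_\chi(u)\le3\delta L$, then $\int\chi^2g\ge c_\delta$.*

*Proof:* Take $\gamma$ small and $L$ large, given $\delta$. By (9) and Lemma 3.3, each of $E^J_\chi$, $S_\chi$, and $E_\chi^{\tilde J}$ is $\asymp\delta L$. By Lemma 3.5, the $\chi^2$-weighted mean of $H+g_0$ lies in an interval $[4c'\delta,c''\delta]$.

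If the weighted mean of $g_0$ is at least $c'\delta$, then that of $g$ is at least $c'\delta/2$, and we are done. Otherwise the weighted mean of $H$ lies in $[3c'\delta,c''\delta]$. As $H$ is uniformly bounded, there is a $\tau=\tau(\delta)>0$ such that its weighted mean over $|y-y_0|\le(1-\tau)L$ lies in $\Gamma=[2c'\delta,2c''\delta]$. By continuity, $H(y)\in\Gamma$ at some such $y$.

For small $\delta$ we have $\Gamma\subset(0,\delta_0)$. Corollary 3.7 and (9) then give
$$\int_{y-\ell}^{y+\ell}g\ge c_\Gamma-O(\gamma\ell)\ge c_\Gamma/2.$$
When $L\ge2\ell/\tau$, the window is bounded below on this interval by a positive number depending only on $\tau$. Since $g\ge0$ everywhere, the lemma follows. ■

The next result makes no assumption about behavior outside the window.

**Proposition 4.2:** *Fix $\delta$ as in Lemma 4.1, and fix $K$ and $b$ with $\gamma\le\gamma_\delta$. For every large $L$ there are $T\ge1$ and $\zeta>0$ with the following property. Let profiles $u(\cdot,t)$ solve $\partial_tu=p-u$ on $[0,T]$, where $p$ is measurable and $\Delta$-valued, and suppose that $|p-C(A\,K*u)|\le\zeta$ on the support of $\chi$. If $\mathcal E_\chi(u(0))\le2\delta L$, then $\mathcal E_\chi(u(T))\le\frac12\delta L$.*

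*Proof:* The energy is Lipschitz in $t$. By convexity, $\partial_t\hat V(u)\le\hat V(p)-\hat V(u)$ almost everywhere. Also $|K*(\chi z)-\chi\,K*z|\lesssim\omega_K(L)$. Since $A$ is symmetric and $K$ is even,
$$\frac{d}{dt}\mathcal E_\chi\le\int\chi^2\big[\hat V(p)-\hat V(u)-h\cdot(p-u)\big]+O(\omega_K(L))\int\chi|p-u|.$$
Replacing $p$ by $C(h)$ costs $O(L\zeta)$ and turns the bracket into $-g$. Young's inequality and (9) then give
$$\frac{d}{dt}\mathcal E_\chi\le-\frac12\int\chi^2g+O_b\big(L\,\omega_K(L)^2+L\zeta\big).$$
Since $K$ is local, we can take $L$ large and then $\zeta$ small so that the error is at most $c_\delta/4$. By Lemma 4.1, the energy then falls at rate at least $c_\delta/4$ while it lies in $[\frac12\delta L,3\delta L]$. Take $T=\max\{1,6\delta L/c_\delta\}$. ■

## 5. Long Run Behavior on the Ring

We now prove Theorems 2.1 and 2.2. Fix a small $\delta$, to be determined by $\varepsilon$ at the end. Take $\gamma\le\gamma_\delta$ small relative to $\delta$. Given $K$ and $b$, choose $L$, $T$, and $\zeta$ as in Proposition 4.2. A unit shift of the window changes the energy by $O(1)$. We take $L$ large enough that this change is at most $\delta L$ and that $\omega\le\delta$.

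### 5.1 Cells and Periods

Label the players by the integers in $(-N/2,N/2]$, and let player $i$ occupy $[i/R,(i+1)/R)$. Let $M=\lfloor\sqrt R\rfloor$, and divide $\mathbf R$ into *cells* $[jM/R,(j+1)M/R)$. Let the profile $\hat\sigma$ equal the players' average strategy on each fully occupied cell, and $x^*$ elsewhere. Since $K$ is integrable and has bounded variation,
$$|X_i-(K*\hat\sigma)(y)|\to0\quad\text{as }R\to\infty\text{ and }N/R\to\infty,\tag{10}$$
uniformly over states, players with $|i|\le N/4$, and $y$ in the cell of $i$. We will use only a bounded set of locations, and we take $N_0$ large enough that (10) applies to all of them.

Call $y\in\mathbf Z$ *good* if the window centered at $y$ has $\mathcal E_\chi(\hat\sigma)\le\delta L$.

Consider *period* $k$, the time interval $[kT,(k+1)T]$. On each fully occupied cell let $p$ be the average of $C(AX_i(t))$ over its players, and set $p=x^*$ elsewhere. On each cell,
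$$m(t)=\hat\sigma(t)-\hat\sigma(kT)-\int_{kT}^t(p-\hat\sigma)\,ds$$
is a martingale. Let $u$ solve $\partial_tu=p-u$ with $u(kT)=\hat\sigma(kT)$. Then
$$\hat\sigma(t)-u(t)=m(t)-\int_{kT}^te^{s-t}m(s)\,ds.$$
Fix $\vartheta\in(0,1]$ and a positive integer $\Lambda$. A cell is *faulty* in period $k$ if $|m|_\infty$ exceeds $\vartheta$ during that period. The site $(y,k)$ is *open* if no cell meeting $[y-\Lambda,y+\Lambda]$ is faulty in period $k$, and *closed* otherwise.

If $(y,k)$ is open, then $|\hat\sigma-u|_\infty\le2\vartheta$ on $[y-\Lambda,y+\Lambda]$ throughout the period. Choose $\vartheta$ small, $\Lambda$ large, and then $R$ and $N/R$ large. By (10) and the Lipschitz continuity of $C$, we obtain $|p-C(A\,K*u)|\le\zeta$ on the windows centered at $y-1$, $y$, and $y+1$. For these windows we also obtain $|\mathcal E_\chi(\hat\sigma)-\mathcal E_\chi(u)|\le\frac12\delta L$. Proposition 4.2 now yields:

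(G) *If $y$ is good at time $kT$ and $(y,k)$ is open, then $y-1$, $y$, and $y+1$ are good at time $(k+1)T$.*

**Lemma 5.1:** *There are numbers $\varepsilon_R>0$, tending to zero as $R\to\infty$, such that from any initial state, any $j$ distinct sites are all closed with probability at most $\varepsilon_R^j$.*

*Proof:* Take $l$ distinct cell-period pairs, and choose a coordinate and a sign for each. Stop the signed coordinate of $Mm$ when it first exceeds $M\vartheta$, or at the end of its period. Let $Y$ be the sum of the stopped values. It is the terminal value of a compensated jump process with jumps of size at most 1 and total integrated intensity at most $lMT$.

Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $Ee^{sY}\le e^{s^2lMT}$ for $s\in[0,1]$. Apply Markov's inequality with $s=\vartheta/(2T)$, and sum over coordinates and signs. All $l$ pairs are faulty with probability at most
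$$\big(2n\,e^{-M\vartheta^2/(4T)}\big)^l.$$
Each site involves $O(\Lambda\sqrt R)$ pairs. Among any $j$ sites, at least $j/(2\Lambda+2)$ involve mutually disjoint sets of pairs. A union bound over the choice of one faulty pair for each of these sites proves the lemma. ■

### 5.2 Persistence

**Lemma 5.2:** *Suppose that $\varepsilon_R\le\frac1{18}$ and that location 0 is good at time 0. For each integer $k_1\ge0$ and all sufficiently large $N$, location 0 is good at time $k_1T$ with probability at least $1-36\varepsilon_R$.*

*Proof:* We follow Dirr et al. (2010). Regard all sites outside $\{0\le y\le k_1,\ 0\le k<k_1\}$ as open. Consider walks in $\{y\ge0\}$ which start at height $y=0$. A walk may step up from a closed site $(y,k)$ to $(y+1,k)$, or down from any site with $y\ge1$ to $(y-1,k\pm1)$. Let $F(k)$ be the greatest height reachable in column $k$. Then $F$ is finite, $(F(k),k)$ is open, and $|F(k+1)-F(k)|\le1$.

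If $F(k)>0$, some self-avoiding walk ends in column $k$ after $j\ge1$ up steps and fewer than $j$ down steps. There are at most $9^j$ such walks, and each requires $j$ distinct closed sites. Hence
$$P(F(k)>0)\le\sum_{j\ge1}(9\varepsilon_R)^j\le18\varepsilon_R.$$
If $F(0)=F(k_1)=0$, then $F\le k_1$ in between, so the sites $(F(k),k)$ with $0\le k<k_1$ are open in the original sense. Apply (G) along this path. ■

### 5.3 The Proof of Theorems 2.1 and 2.2

Choose an assignment of strategies whose cell averages are within $O(1/M)$ of $x^*$ on the window centered at 0. Its energy is $O((\gamma+1/M)L)\le\delta L$. By (D2), there is a positive probability that in one period every player in these cells revises, and that her last disturbance makes her assigned strategy optimal against all opponents' behavior. This probability has a positive lower bound which depends on $R$, but not on $N$ or on the current state.

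We can therefore choose $k_0$, independently of $N$, so that location 0 is good at the end of at least one of any $k_0$ consecutive periods with probability at least $1-\varepsilon_R$. Let $t_0=k_0T$, and take $N_0$ large enough for Lemma 5.2 to apply to all $k_1\le k_0$. Given $t\ge t_0$, start counting periods at $t-t_0$. Apply the Markov property at the first period endpoint at which 0 is good. This gives
$$P(0\text{ is good at time }t)\ge1-37\varepsilon_R.$$

When 0 is good, (9) and Lemma 3.3 give $S_\chi\lesssim\delta L$ for $z=\hat\sigma-x^*$. By (2), $0\le\hat J\le1$, so (3) implies $\|J*(\chi z)\|_2^2\lesssim\|\chi z\|_*^2$. Therefore
$$\int\chi^2|K*z|^2\lesssim S_\chi+(\gamma^2+\omega^2)L\lesssim\delta L.$$
By (10), the $\chi^2$-weighted mean of $E|X_i(t)-x^*|$ is $O(\sqrt\delta)$ once $R$ and $N/R$ are large. This holds whichever player is labeled 0. Averaging over that choice bounds the left side of (1) by $O(\sqrt\delta)$. The constant depends only on $A$, $\alpha$, and $U$, so $\delta$ can be chosen at the outset to make the bound at most $\varepsilon$. ■

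## 6. Conclusion

Under global interaction, selection of the potential maximizer depends on the law of the payoff disturbances. On the rings studied here, a unique maximizer is selected under all small regular disturbances. The deterministic representation of random choice, which was introduced to prove convergence, thus also yields a theory of global selection.

Our argument uses one spatial dimension, where the stress is a conserved scalar. It also uses the convexity of $\tilde J$. We make no claim about higher dimensional lattices, or about kernels far from the power laws, such as uniform weights on an interval. Determining which interaction structures make selection independent of the noise remains open.

## Appendix

**The Proof of Lemma 3.1**

(i) The vector $h$ maximizes $\pi\cdot C(h)-W(\pi)$, which gives equality at $x=C(h)$. For general $x$, put $d=x-C(h)$ and $\pi=h+d/\lambda$. Then $|\pi|_\infty\le B$ and
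$$W(\pi)\le W(h)+\lambda^{-1}d\cdot C(h)+\tfrac1{2\lambda}|d|^2.$$
Substitute this in $\hat V(x)\ge\pi\cdot x-W(\pi)$.

(ii) Let $|\pi|_\infty\le B$. The quantity $\max_j(\pi_j+b_j)-\max_jb_j$ is always within $2B$ of $\max_j\pi_j$, and is within $2\gamma$ of it when $|b|_\infty\le\gamma$. So $|W(\pi)-\max_j\pi_j|\le2(B+1)\gamma$. Finally, $\max_{|\pi|_\infty\le B}(\pi\cdot x-\max_j\pi_j)=0$ on $\Delta$. ■

**The Proof of Lemma 3.2**

Convexity of $\varphi$ is clear. For (i), it suffices to show that $\varphi-q\ge c|z|^2$, since
$$\theta\varphi-q=\theta(\varphi-q)-(1-\theta)q$$
and we may take $\theta$ near 1. Common constants for (i)–(iii) are obtained by increasing $\theta$ and decreasing $\kappa$ and $\rho$.

*The case $U=0$.* Here $\varphi$ is linear, and it is nonnegative by the first order condition at $x^*$. Let $r_*$ be the smallest positive coordinate of $x^*$. Extending a ray from $x^*$ until it leaves $\Delta$ writes each nonzero $z\in Z$ as $tz'$, with $t\in(0,1]$, $z'\in Z$, and $|z'|\ge r_*$. By uniqueness and compactness, $(\varphi-q)(z')\ge c$. Hence
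$$(\varphi-q)(z)\ge t^2(\varphi-q)(z')\ge\tfrac c2|z|^2.$$
If $|z|\le r_*/4$, then $t\le\frac14$, so
$$\tfrac12\varphi(z)-2q(z)\ge2t^2(\varphi-q)(z')\ge c|z|^2.$$
Thus (ii) holds with $\psi=\varphi$. So does (iii), because the maximum of $\eta\cdot z-\varphi(z)$ is nonnegative.

*The case $U=\hat V$.* Let $\hat x$ maximize $a-\hat V$. Since $\hat V$ is convex, $\hat x$ also maximizes $x\cdot A\hat x-\hat V(x)$. By Lemma 3.1(i), $\hat x=C(A\hat x)$, and so $\hat V(\hat x)=V(\hat x)$. As $\hat V\le V$, the point $\hat x$ maximizes $\Pi$, and hence equals $x^*$.

For $x$ near $x^*$, the supremum defining $V(x)$ is attained at $Ax^*+\nabla V(x)-\nabla V(x^*)$, where gradients are taken along $\Delta$. This vector lies in $[-B,B]^n$, so $\hat V=V$ near $x^*$. Nondegeneracy, uniqueness, and compactness now give $\varphi-q\ge c|z|^2$.

Lemma 3.1(i) at $h=Ax^*$ gives $\varphi(z)\ge|z|^2/(2\lambda)$. Thus $Q=\nabla^2V(x^*)$ is positive definite along $\Delta$. By nondegeneracy, $z\cdot Az\le\theta_0\,z\cdot Qz$ on $Z$ for some $\theta_0\in(0,1)$. Let $\psi(z)=\theta_1z\cdot Qz$ with $\theta_0<\theta_1<1$. Then $\varphi\lesssim\psi$, and (ii) holds for $\theta$ near 1. A maximizer in (iii) has $\varphi(z)\le\eta\cdot z$, so $|z|\le2\lambda|\eta|$. For small $\eta$, its first order condition gives $\eta\cdot z=\nabla\varphi(z)\cdot z\ge\psi(z)$. ■

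**The Proof of Lemma 3.5**

Center the window at 0. Substituting the definitions and using Fubini's theorem,
$$\int\chi^2(H+g_0)=E^{\tilde J}_\chi-\iint_{s<t}\Xi(s,t)\,z(s)\cdot Az(t)\,ds\,dt,$$
where, with $r=t-s$,
$$\Xi(s,t)=(\chi(s)-\chi(t))^2J(r)+\Big(\int_s^t\chi^2-r\chi(s)\chi(t)\Big)J'(r).$$
This function vanishes unless $[s,t]$ meets $[-L,L]$. Extend it symmetrically to $\mathbf R^2$.

For $r\le4L$, Taylor's theorem shows that the factor multiplying $J'$ is $O(r^3/L^2)$, with gradient $O(r^2/L^2)$. Since $r|J'|+r^2J''\lesssim J$ and $\alpha\le2$,
$$|\Xi|\lesssim r^2J(r)/L^2\lesssim L^{-\alpha},\qquad|\nabla\Xi|\lesssim rJ(r)/L^2.$$
For $r>4L$ we have $\chi(s)\chi(t)=0$, and
$$|\Xi|+L|\nabla\Xi|\lesssim r^{-\alpha}1_{\{\min(|s|,|t|)\le L\}}+Lr^{-\alpha-1}.$$
Partition the plane into a grid of squares of side $L$. Because $\alpha>1$, these bounds and the restriction on the support give
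$$\sum_{\text{squares}}\sup|\Xi|\lesssim L^{-\alpha},\qquad\iint|\nabla\Xi|\lesssim\frac1L\int_0^{4L}rJ(r)\,dr+L^{1-\alpha}\lesssim\omega.\tag{11}$$

Let $\bar z(y)=\int_y^{y+1}z$. Replacing $z$ by $\bar z$ in the error term amounts to averaging $\Xi$ over translations by vectors in a unit square. By (11), this costs $O(\omega)$.

For any window of size $L$, we have $\chi(y)\bar z(y)=\int_y^{y+1}\chi z+O(1/L)$, and both sides vanish outside a set of length $O(L)$. Plancherel's theorem then gives $\int\chi^2|\bar z|^2\lesssim\|\chi z\|_*^2+1/L$. Hence the integral of $|\bar z|^2$ over any interval of length $L$ is $O(1+\bar S_L)$. By the Cauchy–Schwarz inequality, the integral of $|\bar z(s)||\bar z(t)|$ over each square is $O(L(1+\bar S_L))$. By (11), the remaining error is $O(L^{1-\alpha}(1+\bar S_L))$, and $L^{1-\alpha}\lesssim\omega$. ■

**The Proof of Proposition 2.3**

The unique largest entry of $A$ is $A_{11}$, so $e_1$ is the unique maximizer of $a$. We use the discrete time chain in which one uniformly drawn player revises at each step. Its stationary distribution is also $\mu^N$.

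Let $\beta=1/(4v)$, $\pi=Ax$, and $d_{jk}=(\pi_k-\pi_j)_+$. As $\beta\to\infty$, uniformly in $x$,
$$\exp\Big(-\beta\sum_kd_{jk}^2-o(\beta)\Big)\le C_j(\pi)\le\exp\Big(-\beta\max_kd_{jk}^2\Big).\tag{12}$$
Both bounds follow from normal tail estimates. For the lower one, note that given $b_j$, the events that $j$ beats each $k$ are independent, with probabilities increasing in $b_j$. So $C_j$ is at least the product of their unconditional probabilities.

Put $s(x)=1008x_1+9x_2$, which vanishes only at $e_3$. Then $\pi_3-\pi_2=6-s$, and $\pi_3-\pi_1\ge300$ when $s\le6$. Fix $\tau\in(0,0.01]$, and define the concave function
$$\Psi(s)=\frac{0.95}9\int_0^s(6-r)_+^2\,dr.$$
For large $\beta$, the process $f=\exp(\beta N\Psi(s))$ is a supermartingale while $\tau\le s\le6-\tau$. To see this, consider the possible switches.

- A switch from 3 to 2 multiplies $f$ by at most $e^{0.95\beta(6-s)^2}$, and has probability at most $e^{-\beta(6-s)^2}$.
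- A switch to 1 multiplies $f$ by at most $e^{4000\beta}$, and has probability at most $e^{-90000\beta}$.
- A switch from 1 to 2 lowers $f$.
- A switch to 3 has probability at least $\tau/3024$, and at least halves $f$ when $\beta$ is large.

The first two contributions vanish as $\beta\to\infty$, while the last does not.

Let $D=\{s<\tau\}$. For $x\notin D$, let $\varrho(x)$ be the probability of reaching $D$ from $x$ before returning to $x$. By stationarity,
$$\mu^N(x)\varrho(x)=\sum_{x'\in D}\mu^N(x')\,P_{x'}(\text{reach }x\text{ before returning to }D).$$
For large $N$, a step out of $D$ ends with $s\le2\tau$. Optional stopping therefore gives
$$\mu^N(x)\varrho(x)\le e^{-\beta N(\Psi(l)-\Psi(2\tau))}\quad\text{if }s(x)\ge l\text{ and }l\in[3\tau,6-\tau].\tag{13}$$

If $3\tau\le s(x)\le6-\tau$, let the players not using strategy 3 switch to it one at a time. Strategy 3 remains the best response, so $\varrho(x)\ge(3e)^{-N}$. By (13) with $l=3\tau$, $\mu^N(x)$ is exponentially small in $N$ when $\beta$ is large.

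If $s(x)>6-\tau$, first move all players of strategy 1 to strategy 2. Along the way $d_{21}\le2$ and $d_{23}\le6$, and $d_{23}=0$ unless $x_1<0.006$. Then move all players of strategy 2 to strategy 3. Now $d_{32}=(9x_2-6)_+$ and $d_{31}\le5$, and $d_{31}=0$ unless $x_3<0.005$. The squared deficits along this path sum to at most
$$N\Big(4+0.216+\int_{2/3}^1(9r-6)^2dr+0.125\Big)+O(1)=5.341N+O(1).$$
The required revisers are drawn with probability at least $e^{-2N}$. By (12), $\varrho(x)\ge e^{-2N-5.5\beta N}$ for large $\beta$ and $N$. Since $\Psi(6-\tau)-\Psi(2\tau)>7$, inequality (13) again makes $\mu^N(x)$ exponentially small.

There are $O(N^2)$ states, so $\mu^N(s<3\tau)\to1$. Choosing $\tau$ with $\{s<3\tau\}\subset O$ completes the proof. ■
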